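\documentclass[11pt]{amsart}

\usepackage{amsmath,amsthm,amssymb,booktabs,hyperref}

\newcommand\NN{\mathbb{N}}
\newcommand\ZZ{\mathbb{Z}}
\newcommand\QQ{\mathbb{Q}}
\newcommand\cM{\mathcal{M}}
\newcommand\cK{\mathcal{K}}
\newcommand{\fiber}[2]{\mathcal{F}_{#1,#2}}
\newcommand\Sym{\operatorname{Sym}}
\newcommand\inn{\operatorname{in}}
\newcommand\out{\operatorname{out}}
\newcommand\lead{\operatorname{lead}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\numberwithin{equation}{section}

\title[Fiber walks with integer spectrum]{Fiber walks with integer spectrum and rational maximum likelihood estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Exact conditional tests rely on random walks on fibers, whose speed is usually measured by
simulation. We ask for which log-linear models such a walk can be solved exactly. For hierarchical
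models and for two-way tables with structural zeros, we show that an irreducible walk with polynomial
jump rates and integer eigenvalues on all fibers exists if and only if the maximum likelihood
estimator is a rational function of the data. In the rational case we give all eigenvalues and their
multiplicities, for arbitrary margins. This extends results of Hanlon on Ferrers boards and of Simper
on complete tables. In the remaining cases, which include the no-three-way interaction model, every
irreducible walk with polynomial rates has eigenvalues of unbounded algebraic degree, whichever
Markov basis it uses.
\end{abstract}

\maketitle

\section{Introduction}

A conditional $p$-value for a log-linear model is an average over a \emph{fiber}, the set of all
contingency tables sharing the margins of the observed one. Since the work of Diaconis and
Sturmfels~\cite{DS98}, it is commonly estimated by a random walk whose steps come from a Markov basis.
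The accuracy of the estimate depends on the eigenvalues of the walk, and these are rarely known.

Scharpfenecker and Windisch~\cite{SW} combine such walks with proposals from a SAT-sampler and compare
the resulting schemes by simulation on independence, quasi-independence and no-three-way interaction
models. For quasi-independence they generate only \emph{doubly chordal} patterns of structural zeros.
Their reason has nothing to do with sampling: by a theorem of Coons and Sullivant~\cite{CS}, these are
the patterns whose maximum likelihood estimator (MLE) is a rational function of the data. This choice
suggests a question. Does a closed formula for the estimator come with a closed formula for the walk,
and can there be one for the walk if there is none for the estimator?

We answer both parts for all hierarchical and all two-way quasi-independence models, which covers
every family in~\cite{SW}. We consider walks with finitely many moves whose jump rates are polynomials
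in the cell counts. If the MLE is rational, a walk that swaps parts of two observations has only
integer eigenvalues, and we determine them with multiplicities. If the MLE is not rational, no choice
of moves and rates gives an irreducible walk whose eigenvalues have bounded degree over $\QQ$.

Several lines of work treat walks of this kind. Random transpositions were diagonalized by Diaconis
and Shahshahani~\cite{DSh}. Their restriction to a pattern of allowed cells is the switch chain
of~\cite{DGH}, whose irreducibility and mixing time are studied in~\cite{DJM}. A recent
preprint~\cite{macro} proves cutoff for the induced walk on tables, for a fixed pattern and fixed
margin proportions under further assumptions. On the algebraic side, Geiger, Meek and
Sturmfels~\cite{GMS} showed that a graphical model has a rational MLE if and only if it has a Markov
basis of degree two. That equivalence fails in the presence of structural zeros, whereas ours persists.

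The nearest predecessors are two exact spectra. Hanlon~\cite{Hanlon} found the eigenvalues of the
switch chain on Ferrers boards with all margins equal to one, and Simper~\cite{Simper} those for
complete two-way tables with arbitrary margins. Both chains are covered by Theorem~\ref{thm:spectrum},
and Corollary~\ref{cor:qi} determines all patterns to which their integrality extends. We know of no
earlier result that rules out an integer spectrum for all Markov bases of a model at once.

Section~\ref{s:basics} fixes notation and states the main theorem. In Section~\ref{s:wirings} we
encode fibers by families of bijections. Section~\ref{s:design} gives the spectrum of the swap walk
and an obstruction to integer spectra, and Section~\ref{s:models} applies both to the three model
families. Section~\ref{s:limits} discusses what remains open. The two longer proofs and an example
are in the appendix.

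\section{Log-linear models and polynomial walks}\label{s:basics}

Let $A\in\NN^{k\times d}$ be the matrix of a log-linear model on $d$ cells, with $(1,\ldots,1)$ in its
row span. We view a table $u\in\NN^d$ as a multiset of $n=\|u\|_1$ \emph{observations} and write
$u!=u_1!\cdots u_d!$. On a nonempty fiber $\fiber{A}{b}=\{u\in\NN^d: Au=b\}$, the target distribution
is $\rho(u)\propto 1/u!$.

A \emph{polynomial walk} for $A$ consists of a finite set $\cM\subset\ZZ^d\cap\ker A$ of nonzero moves
and polynomials $q_m\in\ZZ[u_1,\ldots,u_d]$, $m\in\cM$, such that
\begin{itemize}
\item for $u\in\NN^d$ we have $q_m(u)\ge0$, with equality whenever $u+m\notin\NN^d$;
\item on every fiber, $\rho$ is stationary for the chain that jumps from $u$ to $u+m$ at rate $q_m(u)$.
\end{itemize}
Reversibility is not required. The \emph{eigenvalues} of the walk on $\fiber{A}{b}$ are those of
\[
(L_bf)(u)=\sum_{m\in\cM}q_m(u)\bigl(f(u)-f(u+m)\bigr).
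\]
They are algebraic integers, so each is an integer or irrational. In discrete time one runs the
transition matrix $I-L_b/C$ for a large enough $C$. We call the walk \emph{connected} if it is
irreducible on every fiber.

Every model has connected polynomial walks. Let $\cM=-\cM$ be a Markov basis, write $m=m^+-m^-$, and
let $q_m(u)$ be the product of falling factorials $u!/(u-m^-)!$. Then $q_m(u)/u!$ and
$q_{-m}(u+m)/(u+m)!$ both equal $1/(u-m^-)!$, which is detailed balance.

\begin{thm}\label{thm:main}
For a hierarchical model or a two-way quasi-independence model, the following are equivalent.
\begin{enumerate}
\item[(a)] The MLE is a rational function of the data.
\item[(b)] Some connected polynomial walk has only integer eigenvalues on all fibers.
\item[(c)] Some connected polynomial walk has eigenvalues whose degrees over $\QQ$ are bounded
uniformly over all fibers.
\end{enumerate}
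\end{thm}

The proof is completed in Section~\ref{s:results}. It uses the following standard facts about the
symmetric group. Let $[\lambda]$ be the irreducible representation of $\Sym(N)$ indexed by the
partition $\lambda$ of $N$, and call $\lambda=(N)$ \emph{trivial}. The central element
$\sum_\tau(1-\tau)$, summed over all transpositions, acts on $[\lambda]$ as the scalar
\[
\kappa(\lambda)=\binom N2-\sum_{(i,j)\in\lambda}(j-i)=\sum_{i<j}(\lambda_i+1)\lambda_j,
\]
see~\cite{DSh}. Thus $\kappa((N))=0$ and $\kappa((N-1,1))=N$, and
\begin{equation}\label{eq:kappa}
\kappa(\lambda)\ge(\lambda_1+1)(N-\lambda_1)\ge N\qquad\text{for nontrivial }\lambda.
\end{equation}
For partitions $\mu_1,\ldots,\mu_s$ of total size $N$, the Littlewood--Richardson coefficient
$c(\lambda;\mu_1,\ldots,\mu_s)$ is the multiplicity of $[\mu_1]\otimes\cdots\otimes[\mu_s]$ in the
restriction of $[\lambda]$ to $\prod_i\Sym(|\mu_i|)$. For partitions $\mu_1,\ldots,\mu_s$ of one
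number $N$, the Kronecker coefficient $g(\mu_1,\ldots,\mu_s)$ is the dimension of the space of
$\Sym(N)$-invariants in $[\mu_1]\otimes\cdots\otimes[\mu_s]$. It equals $1$ for $s=0$. For $s=1$ it is
the indicator that $\mu_1$ is trivial, and for $s=2$ the indicator that $\mu_1=\mu_2$.

\section{Fibers as wirings of a network}\label{s:wirings}

A \emph{network} consists of a finite totally ordered set of \emph{nodes} and a finite set of
\emph{arcs}. An arc has at most one node as its \emph{tail} and a possibly empty set of nodes as its
\emph{heads}, all larger than the tail. It is \emph{simple} if it has exactly one head. Let $\out(v)$
be the set of arcs with tail $v$, assumed nonempty, and let $\inn(v)$ be the set of arcs having $v$ as
a head.

A \emph{route} is a set of arcs built as follows. Choose one arc without tail, and whenever a chosen
arc has a head $v$, choose one arc from $\out(v)$. We require of a network that this process can never
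reach a node twice. The \emph{network model} has the routes as its cells and the arc--route incidence
matrix as $A$. These models are essentially the selective sum-product networks of~\cite{PGD}.

A fiber prescribes for every arc $e$ the number $n_e$ of observations using it. It therefore also fixes
the number of observations passing through a node,
\[
n_v=\sum_{e\in\inn(v)}n_e=\sum_{e\in\out(v)}n_e.
\]
Give each arc its own set $\Lambda_e$ of $n_e$ \emph{lanes}, and put
$I_v=\bigcup_{e\in\inn(v)}\Lambda_e$ and $O_v=\bigcup_{e\in\out(v)}\Lambda_e$. A \emph{wiring} is a
family $\sigma=(\sigma_v)$ of bijections $\sigma_v:I_v\to O_v$, one for each node.

Given a wiring, declare $\sigma_v(x)$ a child of $x$ for all $v$ and $x\in I_v$. A lane has exactly one
parent if its arc has a tail, and none otherwise. The order on the nodes excludes cycles. So the lanes
form a forest, and every tree in it is a copy of a route. Counting these trees gives a table
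$T(\sigma)$ in the fiber. The group $\Gamma=\prod_e\Sym(\Lambda_e)$ acts on wirings by renaming lanes,
that is, $(\gamma\sigma)_v=\gamma\circ\sigma_v\circ\gamma^{-1}$.

\begin{lemma}\label{lem:wiring}
For every table $u$ in the fiber, $T^{-1}(u)$ is a single $\Gamma$-orbit of size $\prod_en_e!/u!$.
Hence $T$ maps the uniform distribution on wirings to $\rho$, and
\begin{equation}\label{eq:mass}
\sum_{u\in\fiber{A}{b}}\frac1{u!}=\frac{\prod_vn_v!}{\prod_en_e!}.
\end{equation}
\end{lemma}

\begin{proof}
Label the observations of $u$. An \emph{assignment} chooses for each arc $e$ a bijection between
$\Lambda_e$ and the observations using $e$. There are $\prod_en_e!$ assignments, and $\Gamma$ permutes
them transitively. Joining the lanes of each observation turns an assignment into a wiring in
$T^{-1}(u)$, and this map commutes with $\Gamma$. A wiring in $T^{-1}(u)$ arises from exactly $u!$
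assignments, one for each way of matching its trees to observations with the same route. Finally,
there are $\prod_vn_v!$ wirings in total.
\end{proof}

For decomposable models, \eqref{eq:mass} is classical~\cite{Sundberg}.

\section{Designing fiber walks with integer spectrum}\label{s:design}

\subsection{The swap walk}

Two routes through a node $v$ can be \emph{swapped at $v$}: they exchange the arc chosen at $v$
together with everything chosen below it. The result is again a pair of routes, with the same arc
counts. In the \emph{swap walk}, for every node $v$, every pair of observations through $v$ is swapped
at $v$ at rate one, unless both enter $v$ by the same simple arc. The exception prevents two routes
that run side by side from being counted once for each node they share. Swapping two equal routes
changes nothing, so the rate of each move is a sum of products $u_\omega u_{\omega'}$ over distinct
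routes $\omega,\omega'$.

A \emph{labelling} assigns a partition $\lambda_v$ of $n_v$ to every node, and a partition $\mu_{e,v}$
of $n_e$ to every pair $(e,v)$ in which $v$ is the tail or a head of $e$. Define
\begin{align}
\theta(\lambda,\mu)&=\sum_v\Bigl(\kappa(\lambda_v)-\sum_{e\in\inn(v)\text{ simple}}\kappa(\mu_{e,v})\Bigr),
\label{eq:theta}\\
\operatorname{mult}(\lambda,\mu)&=\prod_v c\bigl(\lambda_v;(\mu_{e,v})_{e\in\inn(v)}\bigr)\,
c\bigl(\lambda_v;(\mu_{e,v})_{e\in\out(v)}\bigr)\prod_e g\bigl((\mu_{e,v})_v\bigr).
\label{eq:mult}
\end{align}

\begin{thm}\label{thm:spectrum}
The swap walk of a network model is a connected, reversible polynomial walk. Its spectrum on any fiber
is obtained by listing, for each labelling, the integer $\theta(\lambda,\mu)$ exactly
$\operatorname{mult}(\lambda,\mu)$ times. Every nonzero eigenvalue is at least $\min\{n_v:n_v\ge2\}$.
\end{thm}

\begin{proof}
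The proof is given in Appendix~\ref{app:spectrum}.
\end{proof}

\subsection{Obstructions}

Call a set $F$ of cells \emph{facial} if every fiber that contains a table supported in $F$ consists
of such tables. This holds whenever $F$ is defined by the vanishing of some margins. A facial set is an
\emph{obstruction} if the vectors of $\ker A$ supported in $F$ form one of the following two spaces.
\begin{itemize}
\item \emph{Long cycle:} $|F|=2r\ge6$, and the space is spanned by one vector with $r$ entries $+1$ and
$r$ entries $-1$.
\item \emph{Double square:} $F$ can be identified with the starred cells of
\begin{equation}\label{eq:ds}
\begin{bmatrix}\star&\star&0\\ \star&\star&\star\\ 0&\star&\star\end{bmatrix}
\end{equation}
so that the space consists of the arrays with zero row and column sums.
\end{itemize}

\begin{thm}\label{thm:obstruction}
Let $A$ be any log-linear model with an obstruction, and consider a connected polynomial walk whose
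rates have degree at most $\delta$, where $\delta\ge1$.
\begin{enumerate}
\item[(i)] For every prime $p$, some fiber has an eigenvalue of degree at least $2p/\delta$ over $\QQ$.
\item[(ii)] There are a margin vector $b$ and a prime $\ell$ such that, for every $a\in\NN^d$, the walk
has an irrational eigenvalue on $\fiber{A}{b+\ell Aa}$.
\end{enumerate}
\end{thm}

\begin{proof}
The proof is given in Appendix~\ref{app:degree}.
\end{proof}

The fibers used for (i) are supported on the obstruction. Part (ii) shows that irrationality is not
confined to such degenerate data. If $a$ is positive, the fiber contains a table without zero entries,
so the MLE exists.

\section{The benchmark models}\label{s:models}

\subsection{Independence and decomposable models}\label{s:decomposable}

A hierarchical model is given by a simplicial complex $\cK$ whose vertices are variables with at least
two levels each. Its matrix computes the marginal tables on the facets. The model is
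\emph{decomposable} if the facets can be ordered $K_1,\ldots,K_s$ so that for $j\ge2$ the set
$K_j'=K_j\cap(K_1\cup\cdots\cup K_{j-1})$ lies in some $K_{\pi(j)}$ with $\pi(j)<j$. Equivalently,
$\cK$ is the clique complex of a chordal graph. Decomposable models have a rational
MLE~\cite{Lauritzen}.

\begin{lemma}\label{lem:decomposable}
Every decomposable model is a network model.
\end{lemma}

\begin{proof}
The nodes are the pairs $(j,y)$ with $j\ge2$ and $y$ a combination of levels on $K_j'$, ordered so that
$j$ is nondecreasing. The arcs are the pairs $(j,x)$ with $j\ge1$ and $x$ a combination of levels on
$K_j$. The arc $(j,x)$ has tail $(j,x|_{K_j'})$ if $j\ge2$, and it has the heads $(i,x|_{K_i'})$ for all
$i$ with $\pi(i)=j$. A route picks exactly one arc $(j,x_j)$ for each $j$, subject to $x_j$ and
$x_{\pi(j)}$ agreeing on $K_j'$. By induction on $j$, these choices are exactly the restrictions of a
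single cell. The arc counts are the entries of the marginal tables.
\end{proof}

The swaps are moves of the type introduced by Dobra~\cite{Dobra}. For the independence model
$\mathrm{I}_{d_1\times\cdots\times d_s}$, take $\pi(j)=1$ for all $j$. The walk then exchanges one of
the coordinates $2,\ldots,s$ between two observations, and its eigenvalues have the form
$\kappa(\lambda_2)+\cdots+\kappa(\lambda_s)$ with partitions $\lambda_j$ of $n$. For $s=2$,
\eqref{eq:mult} reduces to the product of two Kostka numbers found in~\cite{Simper}.

\subsection{Two-way quasi-independence models}

Let $S$ be the set of structural zeros and let $G=([d_1]\times[d_2])\setminus S$, viewed as a bipartite
graph. The model has the cells $G$ and fixes row and column sums. The graph $G$ is \emph{doubly chordal}
if every cycle of length at least six has two chords. Equivalently, $G$ has no induced cycle of length
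at least six and no induced double square~\eqref{eq:ds}. The \emph{basic walk} replaces two
observations $(i,j),(i',j')$ by $(i,j'),(i',j)$ at total rate $u_{ij}u_{i'j'}$, whenever $i\ne i'$,
$j\ne j'$ and all four cells lie in $G$.

A \emph{block} is an inclusion-maximal rectangle $D=R_D\times C_D\subseteq G$ with at least two rows
and two columns. By maximality, $R_D\subsetneq R_{D'}$ holds if and only if $C_D\supsetneq C_{D'}$. We
therefore obtain a partial order on the rows $i$, the blocks $D$ and the columns $j$ by setting
\begin{gather*}
i<D\iff i\in R_D,\qquad D<D'\iff R_D\subsetneq R_{D'},\\
D<j\iff j\in C_D,\qquad i<j\iff(i,j)\in G.
\end{gather*}
Its Hasse diagram defines a network. The nodes are the blocks, in any order extending $<$, and the arcs
are the cover relations. Arcs leaving a row have no tail, and arcs entering a column have no head. The
first assertion of the next lemma goes back to work on Galois lattices~\cite{AVJ,ACF}.

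\begin{lemma}\label{lem:qi}
Suppose that $G$ has no induced double square. Then the routes correspond bijectively to the cells of
$G$, and the route of a cell passes through exactly the blocks containing it. The swap walk is the
basic walk. If $G$ is doubly chordal, the network model has the same fibers as the quasi-independence
model.
\end{lemma}

\begin{proof}
Suppose that two incomparable blocks $D,D'$ contain $(i,j)$. Choose $i_1\in R_D\setminus R_{D'}$ and
$i_2\in R_{D'}\setminus R_D$. By maximality there are $j_2\in C_{D'}$ and $j_1\in C_D$ with
$(i_1,j_2),(i_2,j_1)\notin G$. The rows $i_1,i,i_2$ and the columns $j_1,j,j_2$ then induce
\eqref{eq:ds}, a contradiction. So the blocks containing a cell $(i,j)$ form a chain. Hence the Hasse
diagram has exactly one path from $i$ to $j$, and this path visits exactly these blocks. Every path
extends to one from a row to a column, so any two elements are joined by at most one directed path.

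Consider observations $(i,j)$ and $(i',j')$. By uniqueness of paths, their routes coincide between any
two common elements. If $i=i'$, they enter every common block by the same arc and are never swapped. If
$i\ne i'$ and they share a block, then the first common block is the only one they enter by different
arcs. The swap there produces $(i,j')$ and $(i',j)$, which changes the table exactly when $j\ne j'$.
For $i\ne i'$ and $j\ne j'$, a common block exists if and only if $(i,j'),(i',j)\in G$. Thus the two
walks agree.

Row and column sums are sums of arc counts. Conversely, the arrays on $G$ with zero row and column sums
are spanned by the alternating vectors of cycles, and a chord splits such a vector into those of two
shorter cycles. If $G$ is doubly chordal, they are therefore spanned by basic moves, which preserve the
arc counts. So the two matrices have the same kernel.
\end{proof}

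\begin{cor}\label{cor:qi}
The basic walk has only integer eigenvalues on all fibers if and only if $G$ has no induced double
square. Suppose that $G$ is doubly chordal, has at least one block, and that every cell of $G$ is
positive in some table of the fiber. Then the spectral gap is exactly
\begin{equation}\label{eq:gap}
\min_{D\text{ block}}\ \sum_{(i,j)\in D}u_{ij},
\end{equation}
where $u$ is any table in the fiber.
\end{cor}

\begin{proof}
Without a double square, every fiber is a disjoint union of network fibers, and
Theorem~\ref{thm:spectrum} applies to each. Otherwise, give the rows and the columns of a double square
the margins $(1,2,1)$ and all others the margin zero. The four tables are determined by
$(u_{21},u_{23})\in\{00,10,01,11\}$, and in this order
\[
L_b=\begin{bmatrix}4&-2&-2&0\\-1&2&0&-1\\-1&0&2&-1\\0&-1&-1&2\end{bmatrix}.
\]
The eigenvalues are $0$, $2$ and $4\pm\sqrt2$.

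For the gap, the sum in \eqref{eq:gap} is $n_D$, so Theorem~\ref{thm:spectrum} gives the lower bound.
Every arc lies on a route, so all $n_e$ are positive. If a block $D$ covered only one element $x$, all
rows of $D$ would be at most $x$. Then $x$ would be the only row of $D$, or a smaller block containing
all rows of $D$, and both are impossible. Hence $|\inn(D)|\ge2$, and symmetrically $|\out(D)|\ge2$. The
labelling with $\lambda_D=(n_D-1,1)$ and all other partitions trivial has eigenvalue $n_D$ and
multiplicity $(|\inn(D)|-1)(|\out(D)|-1)>0$.
\end{proof}

The block totals in \eqref{eq:gap} are factors of the denominators in the formula for the MLE
in~\cite[Theorem~5.4]{CS}. The proof shows that each of these factors is itself an eigenvalue.

\subsection{No-three-way interaction and other non-decomposable models}

\begin{lemma}\label{lem:nondecomposable}
Every non-decomposable hierarchical model has a long cycle as an obstruction, defined by the vanishing
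of margins.
\end{lemma}

\begin{proof}
Either $\cK$ has a minimal non-face $K$ with $|K|\ge3$, or $\cK$ is the clique complex of a graph with
an induced cycle $K=\{1,\ldots,s\}$, $s\ge4$. Let $F$ consist of the cells $\omega$ with
$\omega_i\in\{1,2\}$ for $i\in K$ and $\omega_i=1$ for $i\notin K$. In the second case, require in
addition $\omega_3=\omega_4=\cdots=\omega_s$. These conditions say that certain entries of marginal
tables on vertices and edges of $\cK$ vanish.

A table supported in $F$ is a binary $t$-way table, with $t=|K|$ in the first case and $t=3$ in the
second. Fixing its margins under $\cK$ amounts to fixing all its $(t-1)$-way margins. The corresponding
kernel is spanned by the parity vector, which has $2^{t-1}\ge4$ entries of each sign.
\end{proof}

\subsection{Results}\label{s:results}

We use two results of Coons and Sullivant. A two-way quasi-independence model has a rational MLE if and
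only if $G$ is doubly chordal~\cite[Theorem~1.3]{CS}. Moreover, if a log-linear model has a rational
MLE, then so does its restriction to the cells on any face of the convex hull of the columns of
$A$~\cite[Theorem~3.2]{CS}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The face in Lemma~\ref{lem:nondecomposable} carries the quasi-independence model of a chordless cycle
of length at least eight. By the two results just quoted, a non-decomposable model therefore has no
rational MLE. So (a) means that the model is decomposable, or that $G$ is doubly chordal.

In these cases (b) follows from Lemmas~\ref{lem:decomposable} and~\ref{lem:qi} together with
Theorem~\ref{thm:spectrum}. Clearly (b) implies (c). If (a) fails, the model has an obstruction. For
hierarchical models this is Lemma~\ref{lem:nondecomposable}. For quasi-independence, take the cells of
an induced long cycle or double square, which are cut out by the vanishing of all other row and column
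sums. Theorem~\ref{thm:obstruction}(i) now shows that (c) fails.
\end{proof}

Table~\ref{tab:summary} collects the outcome.

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
Model & MLE & Eigenvalues\\
\midrule
independence, decomposable & rational & integers \eqref{eq:theta}\\
quasi-independence, doubly chordal & rational & integers \eqref{eq:theta}\\
\midrule
quasi-independence, other patterns & not rational & unbounded degree\\
no-three-way, non-decomposable & not rational & unbounded degree\\
\bottomrule
\end{tabular}
\caption{The first two rows refer to the swap walk, the last two to every connected polynomial walk.}
\label{tab:summary}
\end{table}

\section{Consequences and limitations}\label{s:limits}

The doubly chordal benchmarks of~\cite{SW} are special for the walk as well as for the estimator. Basic
moves connect their fibers, as is known for all chordal bipartite patterns~\cite{OH}, and
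\eqref{eq:gap} gives an exact rate against which a sampler can be checked. If $G$ has long induced
cycles but no double square, basic moves can leave a fiber disconnected, and global proposals are then
needed. The components are exactly the network fibers. Their probabilities are proportional to
\eqref{eq:mass}, which supplies the relative weights for pooling walks started in different components.

The restriction to polynomial rates and finitely many moves cannot simply be dropped, since the chain
that redraws the table from $\rho$ has only the eigenvalues $0$ and $1$ in every model.
Metropolis--Hastings rates are only piecewise rational, and Theorem~\ref{thm:main} makes no claim about
them. Nor does an irrational spectrum imply slow mixing. Finally, Theorems~\ref{thm:spectrum}
and~\ref{thm:obstruction} apply beyond the two families treated here, but we do not know whether
Theorem~\ref{thm:main} holds for all log-linear models.

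\appendix

\section{Spectrum of the swap walk}\label{app:spectrum}

Fix a fiber of a network model. We first lift the walk to wirings, where it splits into independent
walks at the nodes. For $J\subseteq I_v$ and a function $F$ on wirings, let
\[
(\Delta_{v,J}F)(\sigma)=\sum_{\{x,x'\}\subseteq J}\bigl(F(\sigma)-F(\sigma^{v,x,x'})\bigr),
\]
where $\sigma^{v,x,x'}$ arises from $\sigma$ by composing $\sigma_v$ with the transposition of $x$ and
$x'$. Put
\[
\widetilde L_v=\Delta_{v,I_v}-\sum_{e\in\inn(v)\text{ simple}}\Delta_{v,\Lambda_e},
\qquad \widetilde L=\sum_v\widetilde L_v.
\]
After cancellation, $\widetilde L_v$ is a sum of operators $1-\tau$ with $\tau$ an involution of the set
of wirings. It is therefore symmetric and positive semidefinite.

\begin{lemma}\label{lem:lift}
For every function $f$ on the fiber, $\widetilde L(f\circ T)=(L_bf)\circ T$.
\end{lemma}

\begin{proof}
Fix $\sigma$ and regard its trees as the observations of $T(\sigma)$. No route reaches $v$ twice, so the
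lanes in $I_v$ correspond bijectively to the observations through $v$. Passing to $\sigma^{v,x,x'}$
exchanges the subtrees rooted at $\sigma_v(x)$ and $\sigma_v(x')$ and changes nothing else. This is the
swap of the two observations at $v$. The pairs that cancel in $\widetilde L_v$ are exactly those entering
$v$ by the same simple arc.
\end{proof}

The decomposition below is the finite-group version of the spin network decomposition of
gauge-invariant functions~\cite{Baez}.

\begin{proof}[Proof of Theorem~\ref{thm:spectrum}]
By Lemma~\ref{lem:wiring}, the map $f\mapsto f\circ T$ is an isometry from $L^2(\rho)$ onto the
$\Gamma$-invariant functions on wirings. By Lemma~\ref{lem:lift}, it identifies $L_b$ with the
restriction of $\widetilde L$ to these functions. In particular $L_b$ is self-adjoint, so the walk is
reversible for $\rho$ and is a polynomial walk.

The space of functions on wirings is the tensor product, over the nodes $v$, of the spaces of functions
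on bijections $I_v\to O_v$. As a representation of $\Sym(I_v)\times\Sym(O_v)$, the factor at $v$ is
$\bigoplus_{\lambda_v}[\lambda_v]\otimes[\lambda_v]$. Restrict the first copy of $[\lambda_v]$ to
$\prod_{e\in\inn(v)}\Sym(\Lambda_e)$ and the second to $\prod_{e\in\out(v)}\Sym(\Lambda_e)$. This splits
the whole space into one summand for each labelling. The summand consists of
\[
\prod_v c\bigl(\lambda_v;(\mu_{e,v})_{e\in\inn(v)}\bigr)\,c\bigl(\lambda_v;(\mu_{e,v})_{e\in\out(v)}\bigr)
\]
copies of $\bigotimes_{(e,v)}[\mu_{e,v}]$. On it, $\Delta_{v,I_v}$ acts as $\kappa(\lambda_v)$ and
$\Delta_{v,\Lambda_e}$ acts as $\kappa(\mu_{e,v})$. Hence $\widetilde L$ acts as $\theta(\lambda,\mu)$.
The factor $\Sym(\Lambda_e)$ of $\Gamma$ acts diagonally on the tensor factors $[\mu_{e,v}]$ belonging
to $e$. So the invariants of the summand have dimension \eqref{eq:mult}. This proves the description of
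the spectrum.

Now take a labelling of positive multiplicity. If all $\lambda_v$ are trivial, then so are all
$\mu_{e,v}$, and we obtain the eigenvalue $0$ once. Otherwise let $v$ be the smallest node with
$\lambda_v$ nontrivial, so that $n_v\ge2$. Let $e\in\inn(v)$ be simple. If $e$ has a tail $w$, then $w<v$,
so $\lambda_w$ and hence $\mu_{e,w}$ are trivial. Whether or not $e$ has a tail, the nonvanishing of its
Kronecker coefficient forces $\mu_{e,v}$ to be trivial. The term of $v$ in \eqref{eq:theta} is therefore
$\kappa(\lambda_v)$, which is at least $n_v$ by \eqref{eq:kappa}. The term of any other node $w$ is an
eigenvalue of $\widetilde L_w$ and thus nonnegative. This gives the lower bound. It also shows that $0$ is
a simple eigenvalue, so the reversible walk is irreducible.
\end{proof}

\section{Eigenvalues of large degree}\label{app:degree}

The product of the nonzero eigenvalues of any walk is tied to the normalizing constant of $\rho$, which
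does not depend on the walk. We exhibit two-parameter families of fibers on which this constant has an
irreducible factor of large degree. The link is the following form of the Markov chain tree theorem.

\begin{lemma}\label{lem:tree}
Let $L_b$ be irreducible, let $\Pi$ be the product of its nonzero eigenvalues, and let $C_u$ be the
principal minor obtained by deleting the table $u$. Then $0$ is a simple eigenvalue and
$\Pi=C_u/\rho(u)$.
\end{lemma}

\begin{proof}
The right and left kernels of $L_b$ are spanned by $\mathbf 1$ and $\rho$. Its adjugate is therefore
$c\,\mathbf 1\rho^T$ with $c\ne0$. The trace $c$ of the adjugate is, up to sign, the linear coefficient of
the characteristic polynomial. So $0$ is simple and $c=\Pi$. The diagonal entries give $C_u=\Pi\rho(u)$.
\end{proof}

\begin{lemma}\label{lem:family}
Let $A$ have an obstruction and let $p$ be a prime. There are distinct vectors $U_0,\ldots,U_N$, affine
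linear in two variables $x,y$ and with constant differences, that form a fiber for all integers
$x,y\ge p$. On these fibers,
\[
\frac1{\rho(U_0)}=\frac{P(x,y)}{Q(x,y)},
\]
where $Q$ is a product of linear polynomials and $P\in\QQ[x,y]$ has an irreducible factor of degree at
least $2p$.
\end{lemma}

\begin{proof}
Write $x^{\underline j}$ and $x^{\overline j}$ for falling and rising factorials. Give $x$ weight $1$ and
$y$ weight $2$, and let $\lead(P)$ be the sum of the terms of highest weight in $P$. This operation is
multiplicative. Put
\[
H(x,y)=\sum_{j=0}^p\binom pj\frac{x^{2j}y^{p-j}}{j!},
\]
a homogenized Laguerre polynomial. The polynomial $p!\,H(x,1)$ is monic, its other coefficients are
divisible by $p$, and its constant term $p!$ is not divisible by $p^2$. By Eisenstein's criterion it is
irreducible. Since $p!\,H$ is monic in $x$, it follows that $H$ is irreducible in $\QQ[x,y]$.

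It suffices to construct the family so that $H$ divides $\lead(P)$. Indeed, $H$ then divides $\lead(h)$
for some irreducible factor $h$ of $P$, and so $\deg h\ge2p$. All tables below vanish outside the
obstruction. As the obstruction is facial, their fibers can be computed inside it.

\emph{Long cycle.} Let $m$ span the kernel. Let $U_0$ have the entries $(0,0,y,x,\ldots,x)$ on the $r$
cells where $m=1$, and $(p,x,\ldots,x)$ on the $r$ cells where $m=-1$. Its fiber consists of
$U_j=U_0+jm$ for $0\le j\le p$, and
\[
\frac1{\rho(U_0)}=\sum_{j=0}^p\frac{U_0!}{U_j!}
=\sum_{j=0}^p\binom pj\frac1{j!}\cdot
\frac{(x^{\underline j})^{r-1}}{(y+1)^{\overline j}\,\bigl((x+1)^{\overline j}\bigr)^{r-3}}.
\]
Take $Q=(y+1)^{\overline p}\bigl((x+1)^{\overline p}\bigr)^{r-3}$. After multiplication by $Q$, the
$j$-th summand is a polynomial with leading part $\binom pj x^{(r-3)p+2j}y^{p-j}/j!$. All these have the
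same weight, so $\lead(P)=x^{(r-3)p}H$.

\emph{Double square.} Take the row sums $(x,p,x+y)$ and the column sums $(x,x+p,y)$. The fiber consists of
the tables
\[
\begin{bmatrix}x-s&s&0\\ s&p-s-t&t\\ 0&x+t&y-t\end{bmatrix},\qquad s,t\ge0,\quad s+t\le p.
\]
Let $U_0$ be the one with $s=t=0$. Then
\[
\frac1{\rho(U_0)}=\sum_{s+t\le p}\frac{p!}{(s!)^2\,t!\,(p-s-t)!}\cdot
\frac{x^{\underline s}\,y^{\underline t}}{(x+1)^{\overline t}}.
\]
Take $Q=(x+1)^{\overline p}$. After multiplication by $Q$, the summand for $(s,t)$ has weight $p+s+t$.
The weight is largest for $t=p-s$, where the leading part is $\binom ps x^{2s}y^{p-s}/s!$. Hence
$\lead(P)=H$.
\end{proof}

We need two classical facts from number theory. By Hilbert's irreducibility theorem, if
$\varphi\in\QQ[x,y,z]$ is irreducible and monic in $z$, then $\varphi(x,y,\cdot)$ is irreducible over $\QQ$
for all but $o(B^2)$ integer points $(x,y)\in[1,B]^2$; see~\cite[Chapter~3]{SerreG}. Secondly, a monic
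irreducible integer polynomial of degree at least two has no root modulo infinitely many
primes~\cite{SerreJ}.

\begin{proof}[Proof of Theorem~\ref{thm:obstruction}]
(i) Take the family of Lemma~\ref{lem:family}. Define a matrix $L(x,y)$ with zero row sums whose entry at
$(i,j)$, $i\ne j$, is $-q_{U_j-U_i}(U_i)$, read as zero if $U_j-U_i\notin\cM$. Its entries are
polynomials of degree at most $\delta$. For integers $x,y\ge p$ it is the matrix $L_b$ of the
corresponding fiber. Factor
\[
\det\bigl(zI-L(x,y)\bigr)=z\prod_i\varphi_i(x,y,z)
\]
into irreducible polynomials over $\QQ$ that are monic in $z$. Let $C(x,y)$ be the principal minor
obtained by deleting $U_0$. By Lemma~\ref{lem:tree},
\[
Q(x,y)\prod_i\varphi_i(x,y,0)=\pm P(x,y)\,C(x,y)\ne0
\]
for all integers $x,y\ge p$. This is therefore an identity of nonzero polynomials.

Let $h$ be an irreducible factor of $P$ of degree at least $2p$. It does not divide $Q$, so it divides
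some $\varphi_i(x,y,0)$. Let $\nu$ be the degree of this $\varphi_i$ in $z$. For complex $x,y$, the roots
of $\varphi_i(x,y,\cdot)$ are eigenvalues of $L(x,y)$ and so have modulus $O((1+|x|+|y|)^\delta)$. Their
product $\pm\varphi_i(x,y,0)$ thus has degree at most $\delta\nu$. Hence $2p\le\delta\nu$. By Hilbert's
theorem, $\varphi_i(x,y,\cdot)$ stays irreducible for some integers $x,y\ge p$. Its roots are eigenvalues
of degree $\nu\ge2p/\delta$.

(ii) Let $\chi_b\in\ZZ[z]$ be the characteristic polynomial of $L_b$. By (i), we can choose $b$ such that
$\chi_b$ has an irreducible factor of degree at least two. Choose a prime $\ell$ modulo which this factor
has no root, and let $b'=b+\ell Aa$ with $a\in\NN^d$. For $u\in\fiber{A}{b}$ and $m\in\cM$ we have
\[
q_m(u+\ell a)\equiv q_m(u)\pmod\ell,
\]
and $q_m(u)=0$ unless $u+m\in\fiber{A}{b}$. Modulo $\ell$, the matrix $L_{b'}$ is therefore block
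triangular, with $L_b$ as the diagonal block indexed by $\fiber{A}{b}+\ell a$. So $\chi_b$ divides
$\chi_{b'}$ modulo $\ell$. If all eigenvalues of $L_{b'}$ were rational, they would be integers. Then
$\chi_{b'}$, and with it $\chi_b$, would split into linear factors modulo $\ell$, contrary to the choice
of $\ell$.
\end{proof}

\section{A worked example}

Consider $3\times3$ tables with the single structural zero $(3,3)$ and all margins equal to $2$. The
blocks are $D=\{1,2\}\times\{1,2,3\}$ and $D'=\{1,2,3\}\times\{1,2\}$. The arcs lead from rows $1$ and $2$
to $D$, from $D$ to column $3$, from $D$ to $D'$, from row $3$ to $D'$, and from $D'$ to columns $1$
and $2$. Every arc count is $2$, and $n_D=n_{D'}=4$.

Only the arc from $D$ to $D'$ can carry a nontrivial partition $\mu$, and it carries the same one at both
ends. The eigenvalues are $\kappa(\lambda_D)+\kappa(\lambda_{D'})-\kappa(\mu)$. For $\mu=(2)$, each block
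independently takes one of $(4)$, $(3,1)$, $(2,2)$, with $\kappa=0,4,6$. For $\mu=(1,1)$, both blocks must
take $(3,1)$, which gives $4+4-2=6$. Each of these labellings has multiplicity one, so the spectrum is
\[
0,\ 4,\ 4,\ 6,\ 6,\ 6,\ 8,\ 10,\ 10,\ 12.
\]
As a check, the fiber has ten tables. Four of them have total jump rate $8$, four have rate $6$ and two have
rate $5$. The trace of $L_b$ is thus $66$, which is the sum of the list above.

\end{document}
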